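\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\gen}{\mathcal{E}_{gen}}
\newcommand{\opt}{\mathcal{E}_{opt}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Delayed Release: Smooth Generalization Rates for\\ Multi-Epoch Adversarial Training and Beyond}
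\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial losses are non-smooth, and multi-epoch SGD can overfit much faster on non-smooth losses than on smooth ones. The Moreau envelope algorithm of \citet{xiao2024} removes the responsible term from the generalization bound, but its guarantee takes about $n^2$ gradient evaluations on $n$ examples. We remove the term at the cost of ordinary SGD, for every number of steps $T$, by changing only how examples are sampled. Our sampler, \emph{delayed release}, withholds each example until a random time and then gives it one large step. It preserves the usual optimization guarantees on every training set. For convex losses, any algorithm with such a guarantee then also generalizes. In particular, averaged SGD with weight decay $\lambda$ has training error $O(1/(\lambda T))$ and excess risk $O(1/(\lambda n))$ for all $T\ge n$, and both rates are optimal. For weakly convex losses, the time-averaged generalization gap after $K$ epochs is $O(K^q/n)$. For arbitrary bounded losses, we obtain an online-to-batch conversion valid for any number of epochs. Finally, withholding is necessary: in a broad class of gradient methods, attaining both optimal rates requires leaving $\Omega(n^2/T)$ examples unread for a constant fraction of the run. Delayed release matches this number.
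\end{abstract}

\section{Introduction}

When a network is trained adversarially for many epochs, its robust training error keeps falling while its robust test error turns upward. \citet{rice2020} named this behavior robust overfitting.

One explanation is that maximizing over attacks makes the loss non-smooth \citep{xing2021,xiao2022}. Consider $T$ steps of stochastic gradient descent (SGD) with step size $\eta$ on $n$ examples. For smooth convex losses the generalization gap is $O(\eta T/n)$ \citep{hardt2016}. Without smoothness the bound gains a term $\eta\sqrt T$ \citep{bassily2020}, which is a constant at the step size $\eta\asymp1/\sqrt T$ that is best for optimization. This term is real: the test loss can be that large after two epochs \citep{vansover2025}.

\begin{table}[ht]
\centering\small
\caption{Bounds for convex losses, omitting the Lipschitz constant and the diameter. Here $\tau$ is the sum of the step sizes, so $\tau=\eta T$ for SGD. The last row is averaged over the iterates.}
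\label{tab:intro}
\begin{tabular}{llllll}
\toprule
 & Loss & Algorithm & Training error & Generalization gap & Gradients\\
\midrule
\citet{hardt2016} & Smooth & SGD & $1/\tau+\eta$ & $\tau/n$ & $T$\\
\citet{bassily2020} & Non-smooth & SGD & $1/\tau+\eta$ & $\tau/n+\eta\sqrt T$ & $T$\\
\citet{xiao2024} & Non-smooth & ME-$\A$ & $1/\tau$ & $\tau/n$ & $n^2$\\
\textbf{This paper} & Non-smooth & \textbf{DR-SGD} & $1/\tau+\eta$ & $\tau/n$ & any $T\ge n$\\
\bottomrule
\end{tabular}
\end{table}

\citet{xiao2024} set out to remove the extra term without extra computation. Their algorithm ME-$\A$ runs gradient descent on the Moreau envelope of the training loss. It is uniformly stable even for weakly convex losses, which include the adversarial losses of smooth networks. However, the analysis needs each proximal subproblem to be solved to distance $O(1/n)$. This takes about $n^2$ subgradient steps, or $n$ epochs, whereas robust overfitting appears after a number of epochs far smaller than $n$. So the following question remains.
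\begin{center}
\emph{On non-smooth losses, can an algorithm fit the training set as fast as SGD\\ and generalize as if the loss were smooth, after any number of epochs?}
\end{center}

We show that it can. Our method, delayed release (DR), leaves the loss, the attack and the optimizer unchanged. Each example receives a random release time, chosen so that it is still unread after $K$ epochs with probability $1/(1+K)$. An example released after $K$ epochs gets a single step that is $1+K$ times the usual size. Afterwards it is sampled normally.

The large step exactly offsets the chance of being withheld. The stochastic gradients therefore remain unbiased, and their second moment bound grows only by a factor of three. Thus the optimizer also fits the examples that it has not read. These examples are independent of its output, so it can fit them only by generalizing.

Our results fall into three parts.
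\begin{enumerate}
\item \textbf{Algorithms for Adversarial Training.} For convex losses, DR turns the optimization guarantee of any stochastic gradient algorithm $\A$ into a generalization guarantee (Theorem~\ref{thm:convex}). With weight decay, a single run attains the optimal training and test rates at every $T\ge n$ (Corollary~\ref{cor:decay}). For weakly convex losses, DR-SGD has time-averaged gap $O(K^q/n)$ after $K$ epochs (Theorem~\ref{thm:weak}). This is the bound of ME-$\A$ after $K$ outer iterations, with $n$ gradients per iteration in place of $n^2$.

\item \textbf{Understanding Robust Overfitting.} Consider a gradient method that fits the training set accurately and reads only $m$ new examples late in its run. For a class of methods that includes SGD, weight averaging and ME-SGD, we show that the excess risk can be $\Omega(1/(\lambda\sqrt{(m+1)T}))$ (Theorem~\ref{thm:lower}). Hence a reserve of order $n^2/T$ examples is necessary and sufficient for attaining both optimal rates.

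\item \textbf{Beyond Adversarial Training.} For any bounded loss, an online learner with regret $\Reg_T$ has excess risk at most $\Reg_T/T+\Reg_T/(n+1)$ under DR, and training error at most $2\Reg_T/T$ (Theorem~\ref{thm:online}). The classical online-to-batch conversion stops at $T=n$.
\end{enumerate}

\section{Related Work}

\paragraph{Uniform Stability.} Stability bounds were developed by \citet{bousquet2002} and applied to SGD by \citet{hardt2016}. \citet{xing2021} and \citet{xiao2022} adapted them to adversarial training. We take the problem and the weakly convex setting from \citet{xiao2024}. We also use proximal steps on the full training loss, as they do, but only inside a proof. We bound the generalization gap directly and do not claim uniform stability.

\paragraph{Overfitting in Non-Smooth Cases.} The stability bounds of \citet{bassily2020} and \citet{lei2020} give optimal risk once $T\gtrsim n^2$. Lower bounds on the risk are known for empirical risk minimization \citep{shalev2010}, for full-batch methods \citep{amir2021a,amir2021b,livni2024} and for multi-pass SGD \citep{vansover2025}. The last of these holds for every sequence of permutations. It also holds for sampling with replacement after order $n\log n$ steps. Our lower bound borrows two devices from this literature: directions that only unseen data penalize, and iterates that record the examples seen so far. Its new feature is the dependence on the number of withheld examples.

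\paragraph{Fresh Examples and Data Reuse.} The closest positive result is due to \citet{koren2022}. They show that $n$ steps of SGD with replacement give training error and excess risk $O(1/\sqrt n)$, using the fact that an example not yet drawn is a fresh sample. We design a sampler that keeps this fact useful for all $T$. \citet{sekhari2021} use a validation set to select an epoch. This protects the test loss, but it does not ensure the training error of the later epochs. Growing training sets \citep{daneshmand2016} and repeated steps on fresh batches \citep{agarwal2020} have been studied as ways to speed up training on smooth losses.

\paragraph{Bagging.} \citet{soloff2024} prove that averaging a Hilbert-space-valued algorithm over random subsamples makes it stable on average. Inequality \eqref{eq:bessel} below is a version of their bound. We use it for the linear part of the loss only, so we do not need to average over runs.

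\section{Preliminaries of Generalization Analysis}

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d.\ from a distribution $\D$ on $\Z$, and let $W\subseteq\R^d$ be nonempty, closed and convex. For a loss $h$, write
\[
R_\D(w)=\E_{z\sim\D}h(w;z),\qquad R_S(w)=\frac1n\sum_{i=1}^nh(w;z_i).
\]
We assume that losses and algorithms are measurable and that $h(w;\cdot)$ is integrable. An output $\hat w$ has generalization gap and optimization (or training) error
\[
\gen(\hat w)=\E[R_\D(\hat w)-R_S(\hat w)],\qquad \opt(\hat w)=\E[R_S(\hat w)-\inf_WR_S].
\]
Its excess risk $\E R_\D(\hat w)-\inf_WR_\D$ is at most $\gen+\opt$. For weight decay we write $f^\lambda=f+\frac\lambda2\|\cdot\|^2$, and we define $\opt^\lambda$ using $R_S^\lambda$. The regularizer cancels in $\gen$. For a random vector, $\Var(w)=\E\|w-\E w\|^2$.

\paragraph{Hypothesis Class.} Except in Section~\ref{sec:online}, each $h(\cdot;z)$ is $L$-Lipschitz and $l$-weakly convex on an open convex set containing $W$. Weak convexity means that $h(\cdot;z)+\frac l2\|\cdot\|^2$ is convex, so $l=0$ is the convex case. Subdifferentials of such functions obey the sum rule. Every $p\in\partial h(w;z)$ satisfies $\|p\|\le L$ and
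\begin{equation}\label{eq:weak}
h(v;z)\ge h(w;z)+\ip{p}{v-w}-\tfrac l2\|v-w\|^2\qquad\text{for all }v\in W.
\end{equation}
We write $\nabla h(w;z)$ for an arbitrary fixed measurable choice of subgradient.

\paragraph{Adversarial Loss.} Let $h(w;z)=\max_{\|z'-z\|\le\epsilon}g(w;z')$, where $g$ is $L$-Lipschitz and $l$-smooth in $w$. Maxima preserve the Lipschitz property and weak convexity, so $h$ is in our class. The gradient of $g$ at an optimal attack is a subgradient of $h$. If $g$ is convex in $w$, so is $h$. None of our upper bounds contains a separate term in the radius $\epsilon$.

\section{Delayed Release-$\A$}

Let $\A$ be an algorithm that proposes a point $w_t\in W$ in round $t$ and receives a vector $g_t$. It may be randomized, and it sees the data only through this feedback. Delayed Release-$\A$ specifies the feedback.

\subsection{The Sampler}

Put $N=n+1$. Choose deterministic release rates $b_t\in(0,1]$ and let
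\[
s_t=b_1+\dots+b_t,\qquad a_t=1+s_t/N.
\]
The default is $b_t=1$, in which case $a_t$ is one plus the number of elapsed epochs.

\begin{algorithm}[ht]
\caption{Delayed Release-$\A$ (DR-$\A$)}
\label{alg:dr}
\begin{algorithmic}[1]
\STATE Draw independent release times $\sigma_1,\dots,\sigma_n\in\{1,2,\dots,\infty\}$ with $\Prob(\sigma_i>t)=1/a_t$. Set $\sigma_0=\infty$.
\FOR{$t=1,\dots,T$}
\STATE Get $w_t$ from $\A$, and draw $i_t$ uniformly from $\{0,1,\dots,n\}$.
\STATE Set $X_{t,i}=(a_t/b_t)\one\{\sigma_i=t\}+\one\{\sigma_i<t,\ i=i_t\}$.
\STATE Give $\A$ the vector $g_t=\sum_iX_{t,i}\nabla h(w_t;z_i)$.
\ENDFOR
\STATE Return the output $\hat w$ of $\A$.
\end{algorithmic}
\end{algorithm}

Index $0$ holds the place of a test point that is never released. For the analysis we also define the \emph{extended run}. It applies the same procedure to $S^+=(z_0,z_1,\dots,z_n)$, where $z_0\sim\D$ is independent and $\sigma_0$ is drawn like the other release times. Its output is denoted by $\hat w^+$. Let $\F_t$ be generated by the data, the private randomness of $\A$, and the variables $i_s$ and $\one\{\sigma_i=s\}$ for $s<t$.

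\begin{lemma}[Unbiasedness and Cost]\label{lem:sampler}
In both runs, for every data set and every example $i$ in it,
\[
\E[X_{t,i}\mid\F_t]=\frac1N,\qquad \E\Big(\sum_jX_{t,j}\Big)^2\le\frac3{b_t}.
\]
Algorithm~\ref{alg:dr} evaluates at most $T+n$ subgradients, and at most $T$ in expectation.
\end{lemma}

Thus $g_t$ is an unbiased subgradient of $\frac nNR_S$ in the actual run and of $R_{S^+}$ in the extended run. In both, $\E\|g_t\|^2\le3L^2/b_t$.

\subsection{Generalization of Delayed Release-$\A$}

Let $U_i=\{\sigma_i>T\}$ be the event that the extended run does not read $z_i$. These events are independent of one another and of the data, and each has probability $1/a_T$. Define
\[
G(S^+)=\frac1n\sum_{i=0}^n\E\big[h(\hat w^+;z_i)-R_{S^+}(\hat w^+)\,\big|\,S^+,U_i\big].
\]

\begin{lemma}[Unread Examples Are Test Points]\label{lem:ghost}
Suppose that $h$ is bounded, or that $h$ is Lipschitz and $\E\|\hat w^+\|<\infty$. Then
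\[
\E R_\D(\hat w)=\frac1N\sum_{i=0}^n\E[h(\hat w^+;z_i)\mid U_i],\qquad \gen(\hat w)=\E\,G(S^+).
\]
\end{lemma}

To bound $G$, we expand the losses around a point $y$ that may depend on the data but not on the sampler. The next lemma is the central step of the analysis.

\begin{lemma}[From Training to Generalization]\label{lem:gap}
Fix $S^+$, a point $y\in W$, and subgradients $p_i\in\partial h(y;z_i)$ with mean $\bar p$. Let
\begin{equation}\label{eq:B}
B(w)=R_{S^+}(w)-R_{S^+}(y)-\ip{\bar p}{w-y}+\tfrac l2\|w-y\|^2 .
\end{equation}
If $\hat w^+$ has a finite second moment, then, with moments taken for this fixed $S^+$,
\[
|G(S^+)|\le\frac{(N+s_T)\,\E B(\hat w^+)+L\sqrt{s_T\Var(\hat w^+)}}{n}.
\]
\end{lemma}

A stability argument charges $L\delta$ for a fluctuation of size $\delta$ in the weights. With $b_t=1$, Lemma~\ref{lem:gap} charges $L\delta\sqrt T/n$, plus a term that optimization controls.

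\begin{definition}\label{def:acc}
Algorithm $\A$ has \emph{accuracy $\varepsilon$ with weight decay $\mu\ge0$} if $\E f^\mu(\hat w)-\inf_Wf^\mu\le\varepsilon$ after $T$ rounds, for every convex $L$-Lipschitz $f$ and all adapted feedback satisfying $\E[g_t\mid\text{past}]\in\partial f(w_t)$ and $\E\|g_t\|^2\le3L^2$.
\end{definition}

\begin{theorem}[Generalization Bound of DR-$\A$ in the Convex Case]\label{thm:convex}
Let $h$ be convex and $L$-Lipschitz, let $b_t=1$, and let $\lambda\ge0$. Suppose $\A$ has accuracy $\varepsilon$ with weight decay $\mu=n\lambda/N$. Then DR-$\A$ has $\opt^\lambda\le2\varepsilon$, and this also holds for each fixed $S$. Moreover:
\begin{enumerate}
\item If $W$ has diameter $D<\infty$, then $|\gen|\le\big((N+T)\varepsilon+LD\sqrt T\big)/n$.
\item If $\lambda>0$, then $|\gen|\le\big((N+T)\varepsilon+L\sqrt{2T\varepsilon/\mu}\big)/n$.
\end{enumerate}
\end{theorem}

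\paragraph{Remark.} Nothing is assumed about how $\A$ works, and its output may be a last iterate or an average. Any $\A$ with the standard accuracy $O(LD/\sqrt T)$ keeps that training error and has gap $O(LD\sqrt T/n)$ for $T\ge n$. Ordinary SGD, tuned for the same training error, can have constant excess risk \citep{vansover2025}.

With weight decay, the bound on the gap does not grow with $T$ at all.

\begin{corollary}[Optimal Training without Overfitting]\label{cor:decay}
Let $h$ be convex and $L$-Lipschitz on $W=\R^d$. Let $\lambda>0$, $\mu=n\lambda/N$ and $b_t=1$. Let $\A$ be SGD with weight decay and weight averaging:
\[
w_1=0,\qquad w_{t+1}=w_t-\frac{2}{\mu(t+1)}(g_t+\mu w_t),\qquad \bar w_T=\frac{2}{T(T+1)}\sum_{t=1}^Tt\,w_t .
\]
Then, for every $T\ge1$,
\[
\opt^\lambda(\bar w_T)\le\frac{96L^2}{\lambda T},\qquad |\gen(\bar w_T)|\le\frac{62L^2}{\lambda}\Big(\frac1n+\frac1T\Big).
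\]
In particular, $\E R_\D^\lambda(\bar w_T)-\min R_\D^\lambda=O(L^2/(\lambda n))$ for all $T\ge n$.
\end{corollary}

The algorithm does not need to know $T$. The rates $L^2/(\lambda T)$ and $L^2/(\lambda n)$ are the classical optimal rates for strongly convex non-smooth problems, in oracle calls and in samples respectively \citep{nemirovski1983,agarwal2012}.

\subsection{Non-convex Case}

Without convexity, the iterates need not approach a minimizer. We instead apply Lemma~\ref{lem:gap} around the exact proximal point trajectory of $R_{S^+}$. The algorithm never computes this trajectory.

DR-SGD starts at a fixed $w_1\in W$ and sets $w_{t+1}=\Pi_W(w_t-\eta_tg_t)$, where $\Pi_W$ is the projection onto $W$. Let the step sizes satisfy $0<\eta_t\le\eta$ and $2l\eta<1$, and use the release rates $b_t=\eta_t/\eta$. Define
\[
\tau=\sum_{t=1}^T\eta_t,\qquad \Lambda=\sum_{t=1}^T\eta_t\prod_{k=t}^T\frac1{1-2l\eta_k}.
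\]
For $l>0$, stationarity is measured by the Moreau envelope $M(u;S)=\min_{w\in W}\{R_S(w)+l\|w-u\|^2\}$.

\begin{theorem}[Generalization Bound of DR-SGD in the Weakly Convex Case]\label{thm:weak}
Let $h$ be $L$-Lipschitz and $l$-weakly convex, with $l\ge0$. Then DR-SGD satisfies
\begin{equation}\label{eq:weakgap}
\frac1\tau\sum_{t=1}^T\eta_t\,|\gen(w_t)|\le\frac{L^2\Lambda}{n}\Big(4+\frac{2N\eta}{\tau}\Big).
\end{equation}
In particular:
\begin{enumerate}
\item If $l=0$ and $\eta_t=\eta$, the right side is at most $4L^2\eta(1+T/n)$.
\item If $l>0$, $\eta_t=c/(N+t)$, $\eta=c/N$ and $q:=2lc\le1$, then after $K=T/N\ge1$ epochs the right side is at most $4L^2(1+K)^q/(l\,n)$.
\end{enumerate}
For each fixed $S$, the iterates also satisfy
\begin{align}
\frac1\tau\sum_{t=1}^T\eta_t\,\E[R_S(w_t)-R_S(v)]&\le\frac{\|w_1-v\|^2}{\tau}+3L^2\eta &&\text{if }l=0,\ v\in W,\label{eq:optc}\\
\frac1\tau\sum_{t=1}^T\eta_t\,\E\|\nabla M(w_t;S)\|^2&\le\frac{4(R_S(w_1)-\inf_WR_S)}{\tau}+12\,lL^2\eta &&\text{if }l>0.\label{eq:optw}
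\end{align}
\end{theorem}

\paragraph{Remark.} The left side of \eqref{eq:weakgap} is the average distance between the expected test and training curves. It bounds the gap of an iterate selected with probability $\eta_t/\tau$. For $T\ge n$, case 1 is the smooth rate of \citet{hardt2016}. It is tight: for $h(w;z)=zw$ on $\R$ with $z$ uniform on $\{\pm L\}$, Lemma~\ref{lem:sampler} gives $\gen(w_t)=L^2\eta(t-1)/N$. Case 2 corresponds to Theorem 4.7 of \citet{xiao2024}, whose stated exponent is $\beta c$ for a constant $\beta\ge2l$.

\subsection{Risk Minimization for Arbitrary Losses}\label{sec:online}

Now let $W$ be any model class and let $h$ be any bounded loss, such as the adversarial $0$--$1$ loss. Take $b_t=1$, and let $\A$ observe the whole function $\ell_t=\sum_iX_{t,i}h(\cdot;z_i)$ after round $t$. We say that $\A$ has regret $\Reg_T$ if
\[
\E\Big[\sum_{t=1}^T\ell_t(w_t)-\inf_{v\in W}\sum_{t=1}^T\ell_t(v)\Big]\le\Reg_T
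\]
for all fixed examples and all nonnegative random weights that are independent of the private randomness of $\A$ and satisfy $\E(\sum_iX_{t,i})^2\le3$.

\begin{theorem}[Multi-Epoch Online-to-Batch Conversion]\label{thm:online}
Let $\A$ have regret $\Reg_T$, and let $\hat w$ be chosen uniformly from the iterates $w_1,\dots,w_T$ of DR-$\A$. Then, for all $n,T\ge1$,
\[
\opt(\hat w)\le\frac{2\Reg_T}{T},\qquad \E R_\D(\hat w)-\inf_WR_\D\le\frac{\Reg_T}{T}+\frac{\Reg_T}{n+1}.
\]
\end{theorem}

The proof uses an exact property of the schedule. An example released in round $\sigma\le T$ has expected total weight $(1+\sigma/N)+(T-\sigma)/N$, which does not depend on $\sigma$.

\section{Comparison of Delayed Release-$\A$ with Existing Algorithms}

Standard multi-epoch methods read every example early in training. We show that, in the worst case, this rules out the guarantee of Corollary~\ref{cor:decay} when $n\ll T\ll n^2$.

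\begin{definition}
A \emph{retentive method} runs on $W=\R^d$ for $T$ rounds. In round $t$ it chooses a point $w_t$ and a set $I_t\subseteq\{1,\dots,n\}$, and it receives $\nabla h(w_t;z_i)$ for $i\in I_t$. We require
\[
w_t=-\sum_{s<t}\sum_{i\in I_s}x_{t,s,i}\nabla h(w_s;z_i)
\]
for real coefficients such that $\sum_{s<t:\,i\in I_s}x_{t,s,i}>0$ for each previously queried index $i$. The output is any vector in the span of the received subgradients. All choices may be adaptive and random.
\end{definition}

\begin{theorem}[Withholding Is Necessary]\label{thm:lower}
Let $n\le T_0\le T$ and $m\ge0$ be integers, and let $L,\lambda>0$. There exist a distribution $\D$, a convex $L$-Lipschitz loss and a choice of subgradients with the following property. Take any $S\in\Z^n$ and any run of a retentive method in which at most $m$ indices are first queried after round $T_0$. Then
\[
R_S^\lambda(\hat w)-\min R_S^\lambda\le\frac{L^2}{1152\,\lambda T_0}
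\quad\Longrightarrow\quad
R_\D^\lambda(\hat w)-\min R_\D^\lambda\ge\frac{L^2}{108\,\lambda\sqrt{(m+1)T}} .
\]
The loss is the adversarial loss of a standard loss that is linear in $w$.
\end{theorem}

\paragraph{SGD and Stochastic Weight Averaging.} SGD started at the origin with weight decay and steps $\eta_t\lambda<1$ is retentive, for any batch size and data order. Averaging the weights \citep{izmailov2018} keeps the output in the span. If every example is read by round $T_0$, the theorem applies with $m=0$. Accurate training then forces excess risk $\Omega(L^2/(\lambda\sqrt T))$.

\paragraph{Moreau Envelope-$\A$.} With proximal parameter $p$, an inner SGD step of ME-$\A$ has the form $w\leftarrow(1-\eta_t(p+\lambda))w+\eta_tp\,u-\eta_tg$, where $u$ is an average of earlier iterates. From the origin, this is retentive when $\eta_t(p+\lambda)<1$. So the $n^2$ steps in its analysis cannot be avoided if it reads all examples early, trains accurately and attains the optimal risk.

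\paragraph{Delayed Release.} Suppose a retentive method has expected training error at most $CL^2/(\lambda T)$ and expected regularized excess risk at most $CL^2/(\lambda n)$ on every instance. By Markov's inequality, with probability at least $1/2$ both errors are at most four times these bounds. Let $C'n\le T\le n^2/C'$, where $C'$ is large in terms of $C\ge1$. Apply Theorem~\ref{thm:lower} with $T_0=\lfloor T/(4608C)\rfloor$ and the largest $m$ such that $m+1<n^2/((432C)^2T)$. On that instance, with probability at least $1/2$, the method reads $\Omega(n^2/T)$ examples for the first time after round $T_0$.

The method of Corollary~\ref{cor:decay} is retentive, since $w_{t+1}=-\frac{2}{\mu t(t+1)}\sum_{s\le t}s\,g_s$. In expectation it has $n/a_{T_0}=O(n^2/T)$ unread examples at round $T_0$. Its reserve is therefore optimal in this class up to a constant factor.

\section{Conclusion}

Delayed release gives non-smooth losses the generalization rates of smooth ones, at the computational cost and training speed of SGD. It does not improve on the worst-case test rate of one-pass SGD, which is already optimal for convex losses. With weight decay, it lets training continue indefinitely while keeping that rate.

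The results have several limitations. The upper bounds hold in expectation and assume exact attacks. The weakly convex bound is averaged over the iterates, and it grows exponentially in $l\tau$, as stability bounds for smooth non-convex losses do. The lower bound uses exponential dimension and a particular rule for breaking ties between attacks. Finally, we have not tested the sampler experimentally.

\begin{thebibliography}{99}\small

\bibitem[Agarwal et~al.(2012)]{agarwal2012}
A.~Agarwal, P.~Bartlett, P.~Ravikumar, and M.~Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. \emph{IEEE Trans.\ Inf.\ Theory}, 2012.

\bibitem[Agarwal et~al.(2020)]{agarwal2020}
N.~Agarwal, R.~Anil, T.~Koren, K.~Talwar, and C.~Zhang. Stochastic optimization with laggard data pipelines. \emph{NeurIPS}, 2020.

\bibitem[Amir et~al.(2021a)]{amir2021a}
I.~Amir, T.~Koren, and R.~Livni. SGD generalizes better than GD (and regularization doesn't help). \emph{COLT}, 2021.

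\bibitem[Amir et~al.(2021b)]{amir2021b}
I.~Amir, Y.~Carmon, T.~Koren, and R.~Livni. Never go full batch (in stochastic convex optimization). \emph{NeurIPS}, 2021.

\bibitem[Bassily et~al.(2020)]{bassily2020}
R.~Bassily, V.~Feldman, C.~Guzm\'an, and K.~Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. \emph{NeurIPS}, 2020.

\bibitem[Bousquet and Elisseeff(2002)]{bousquet2002}
O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2002.

\bibitem[Daneshmand et~al.(2016)]{daneshmand2016}
H.~Daneshmand, A.~Lucchi, and T.~Hofmann. Starting small: learning with adaptive sample sizes. \emph{ICML}, 2016.

\bibitem[Davis and Drusvyatskiy(2019)]{davis2019}
D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J.\ Optim.}, 2019.

\bibitem[Hardt et~al.(2016)]{hardt2016}
M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: stability of stochastic gradient descent. \emph{ICML}, 2016.

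\bibitem[Izmailov et~al.(2018)]{izmailov2018}
P.~Izmailov, D.~Podoprikhin, T.~Garipov, D.~Vetrov, and A.~G. Wilson. Averaging weights leads to wider optima and better generalization. \emph{UAI}, 2018.

\bibitem[Koren et~al.(2022)]{koren2022}
T.~Koren, R.~Livni, Y.~Mansour, and U.~Sherman. Benign underfitting of stochastic gradient descent. \emph{NeurIPS}, 2022.

\bibitem[Lacoste-Julien et~al.(2012)]{lacoste2012}
S.~Lacoste-Julien, M.~Schmidt, and F.~Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

\bibitem[Lei and Ying(2020)]{lei2020}
Y.~Lei and Y.~Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. \emph{ICML}, 2020.

\bibitem[Livni(2024)]{livni2024}
R.~Livni. The sample complexity of gradient descent in stochastic convex optimization. arXiv:2404.04931, 2024.

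\bibitem[Nemirovski and Yudin(1983)]{nemirovski1983}
A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Rice et~al.(2020)]{rice2020}
L.~Rice, E.~Wong, and J.~Z. Kolter. Overfitting in adversarially robust deep learning. \emph{ICML}, 2020.

\bibitem[Sekhari et~al.(2021)]{sekhari2021}
A.~Sekhari, K.~Sridharan, and S.~Kale. SGD: the role of implicit regularization, batch-size and multiple-epochs. \emph{NeurIPS}, 2021.

\bibitem[Shalev-Shwartz et~al.(2010)]{shalev2010}
S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Learnability, stability and uniform convergence. \emph{JMLR}, 2010.

\bibitem[Soloff et~al.(2024)]{soloff2024}
J.~A. Soloff, R.~F. Barber, and R.~Willett. Stability via resampling: statistical problems beyond the real line. arXiv:2405.09511, 2024.

\bibitem[Vansover-Hager et~al.(2025)]{vansover2025}
S.~Vansover-Hager, T.~Koren, and R.~Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306, 2025.

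\bibitem[Xiao et~al.(2022)]{xiao2022}
J.~Xiao, Y.~Fan, R.~Sun, J.~Wang, and Z.-Q. Luo. Stability analysis and generalization bounds of adversarial training. \emph{NeurIPS}, 2022.

\bibitem[Xiao et~al.(2024)]{xiao2024}
J.~Xiao, J.~Zhang, Z.-Q. Luo, and A.~Ozdaglar. Uniformly stable algorithms for adversarial training and beyond. \emph{ICML}, 2024.

\bibitem[Xing et~al.(2021)]{xing2021}
Y.~Xing, Q.~Song, and G.~Cheng. On the algorithmic stability of adversarial training. \emph{NeurIPS}, 2021.

\end{thebibliography}

\appendix
\section{Proof of Theorems}

\subsection{Proof of Lemma \ref{lem:sampler}}

The weights of the actual run are those of the extended run with index $0$ removed. It therefore suffices to treat the extended run. We have
\[
\Prob(\sigma_i=t)=\frac1{a_{t-1}}-\frac1{a_t}=\frac{b_t}{Na_{t-1}a_t},\qquad \Prob(\sigma_i=t\mid\sigma_i\ge t)=\frac{b_t}{Na_t}.
\]
Condition on $\F_t$. If $\sigma_i<t$, then $X_{t,i}=\one\{i_t=i\}$ has mean $1/N$. Otherwise its mean is $\frac{a_t}{b_t}\cdot\frac{b_t}{Na_t}=\frac1N$.

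Write $\sum_iX_{t,i}=Y+Y'$, where $Y=\frac{a_t}{b_t}\sum_i\one\{\sigma_i=t\}$ and $Y'=\one\{\sigma_{i_t}<t\}$. The sum has mean $1$, and $\Var(Y')\le1/4$. By independence and $N\ge2$,
\[
\Var(Y)\le N\frac{a_t^2}{b_t^2}\cdot\frac{b_t}{Na_{t-1}a_t}=\frac{a_t}{b_ta_{t-1}}\le\frac3{2b_t}.
\]
Given the release times, $Y'$ has mean $\frac1N\sum_j\one\{\sigma_j<t\}$. The events $\{\sigma_i=t\}$ and $\{\sigma_j<t\}$ are independent for $i\ne j$ and disjoint for $i=j$. Hence $\operatorname{Cov}(Y,Y')\le0$, and
\[
\E(Y+Y')^2\le1+\frac14+\frac3{2b_t}\le\frac3{b_t}.
\]
Each example is released at most once, and each round uses at most one previously released example. This gives at most $T+n$ evaluations. The expected number in round $t$ is at most $1-\frac1{a_{t-1}}+\frac{b_t}{a_{t-1}a_t}\le1$. \qed

\subsection{Proof of Lemmas \ref{lem:ghost} and \ref{lem:gap}}

\paragraph{Proof of Lemma \ref{lem:ghost}.} Couple the two runs by sharing all randomness except $\sigma_0$. On $U_0$ they give $\A$ the same feedback, so $\hat w^+=\hat w$. The pair $(S,\hat w)$ is independent of $(z_0,\sigma_0)$. Therefore
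\[
\E R_\D(\hat w)=\E[h(\hat w^+;z_0)\mid U_0],\qquad \E R_S(\hat w)=\E[R_S(\hat w^+)\mid U_0].
\]
Since $h(w;z_0)-R_S(w)=\frac Nn\big(h(w;z_0)-R_{S^+}(w)\big)$, we get
\[
\gen(\hat w)=\frac Nn\,\E[h(\hat w^+;z_0)-R_{S^+}(\hat w^+)\mid U_0].
\]
Relabeling the indices $0,\dots,n$ preserves the law of the extended run and does not change its feedback. So the expectations involving $z_0$ and $U_0$ are unchanged when $0$ is replaced by any $i$. Averaging over $i$ proves both identities. \qed

\paragraph{Proof of Lemma \ref{lem:gap}.} Write $w=\hat w^+$ and $a=a_T$. If $T=0$, every $U_i$ is certain and $G=0$, so assume $a>1$. Define
\[
B_i(w)=h(w;z_i)-h(y;z_i)-\ip{p_i}{w-y}+\tfrac l2\|w-y\|^2.
\]
Each $B_i$ is nonnegative by \eqref{eq:weak}, and their mean is $B$. We have
\[
h(w;z_i)-R_{S^+}(w)=\big[h(y;z_i)-R_{S^+}(y)\big]+\ip{p_i-\bar p}{w-y}+\big[B_i(w)-B(w)\big].
\]
Taking expectations given $U_i$ and summing over $i$ gives $nG(S^+)$ on the left. The first brackets are deterministic and sum to zero. Two terms remain.

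\emph{Step 1: the linear term.} The variables $\xi_i=(a\one_{U_i}-1)/\sqrt{a-1}$ are independent, with mean zero and variance one. They satisfy
\[
\E[w\mid U_i]-\E w=\sqrt{a-1}\;\E[\xi_i(w-\E w)].
\]
Bessel's inequality, applied in each coordinate, gives
\begin{equation}\label{eq:bessel}
\sum_i\big\|\E[w\mid U_i]-\E w\big\|^2\le(a-1)\Var(w).
\end{equation}
Also $\sum_i(p_i-\bar p)=0$ and $\sum_i\|p_i-\bar p\|^2\le NL^2$. By Cauchy--Schwarz and $N(a-1)=s_T$,
\[
\Big|\sum_i\ip{p_i-\bar p}{\E[w\mid U_i]-y}\Big|=\Big|\sum_i\ip{p_i-\bar p}{\E[w\mid U_i]-\E w}\Big|\le L\sqrt{s_T\Var(w)} .
\]

\emph{Step 2: the remainder.} Any nonnegative variable $V$ satisfies $0\le\E[V\mid U_i]\le a\,\E V$. Thus both $\sum_i\E[B_i(w)\mid U_i]$ and $\sum_i\E[B(w)\mid U_i]$ lie in $[0,\,aN\,\E B(w)]$. Their difference is at most $aN\,\E B(w)=(N+s_T)\E B(w)$ in absolute value. \qed

\subsection{Proof of Theorem \ref{thm:convex} and Corollary \ref{cor:decay}}

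\paragraph{Proof of Theorem \ref{thm:convex}.} Fix $S$. By Lemma~\ref{lem:sampler}, Definition~\ref{def:acc} applies to the actual run with $f=\frac nNR_S$. Here $f^\mu=\frac nNR_S^\lambda$, so the optimization error is at most $N\varepsilon/n\le2\varepsilon$.

Now fix $S^+$. In both cases of the theorem, $R_{S^+}^\mu$ has a minimizer $y$ on $W$. By optimality and the sum rule, there are $p_i\in\partial h(y;z_i)$ with $\ip{\bar p+\mu y}{w-y}\ge0$ for all $w\in W$. With $B$ as in \eqref{eq:B} and $l=0$,
\[
R_{S^+}^\mu(w)-R_{S^+}^\mu(y)=B(w)+\ip{\bar p+\mu y}{w-y}+\tfrac\mu2\|w-y\|^2\ge B(w)+\tfrac\mu2\|w-y\|^2.
\]
Definition~\ref{def:acc} applies to the extended run with $f=R_{S^+}$. Hence
\[
\E B(\hat w^+)+\tfrac\mu2\,\E\|\hat w^+-y\|^2\le\varepsilon.
\]
So $\E B(\hat w^+)\le\varepsilon$. The variance of $\hat w^+$ is at most $\E\|\hat w^+-y\|^2$, which is at most $D^2$ in case 1 and $2\varepsilon/\mu$ in case 2. Lemma~\ref{lem:gap} with $s_T=T$ now gives the stated bounds for $|G(S^+)|$.

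The point $y$ is bounded uniformly in $S^+$; in case 2, $\|y-\Pi_W(0)\|\le L/\mu$. Thus $\E\|\hat w^+\|<\infty$, and Lemma~\ref{lem:ghost} completes the proof. \qed

\paragraph{Proof of Corollary \ref{cor:decay}.} We bound the accuracy of $\A$ as in \citet{lacoste2012}. The vector $\mu w_{t+1}$ is a convex combination of $\mu w_t$ and $-g_t$. By induction $\E\|\mu w_t\|^2\le3L^2$, and so $\E\|g_t+\mu w_t\|^2\le12L^2$. Let $y$ minimize $f^\mu$, and put $d_t=\E\|w_t-y\|^2$. Expanding $d_{t+1}$ and using strong convexity gives
\[
\E f^\mu(w_t)-f^\mu(y)\le\frac{12L^2}{\mu(t+1)}+\frac{\mu(t-1)}4d_t-\frac{\mu(t+1)}4d_{t+1}.
\]
Multiply by $t$, sum over $t$, and apply Jensen's inequality. This shows that $\A$ has accuracy $\varepsilon=24L^2/(\mu(T+1))$. Since $\mu\ge\lambda/2$, Theorem~\ref{thm:convex} gives $\opt^\lambda\le96L^2/(\lambda T)$ and
\[
|\gen|\le\frac{48L^2}{\lambda}\Big(\frac1n+\frac1{T+1}\Big)+\frac{2\sqrt{48}\,L^2}{\lambda n}\le\frac{62L^2}\lambda\Big(\frac1n+\frac1T\Big).
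\]
\qed

\subsection{Proof of Theorem \ref{thm:weak}}

In Steps 1 and 2 we fix $S^+$, and $w_t$ denotes an iterate of the extended run. Write $R=R_{S^+}$. Lemma~\ref{lem:sampler} gives $\eta_t^2\,\E\|g_t\|^2\le3L^2\eta\eta_t$ in both runs.

\paragraph{Step 1: build the recursion.} Let $y_0=w_1$ and
\[
y_t=\argmin_{y\in W}\Big\{R(y)+\frac1{2\eta_t}\|y-y_{t-1}\|^2\Big\}.
\]
The objective is strongly convex, so $y_t$ is well defined. It depends only on $S^+$. By optimality, there are subgradients $p_{t,i}\in\partial h(y_t;z_i)$ whose mean $\bar p_t$ satisfies
\begin{equation}\label{eq:prox}
\ip{\eta_t\bar p_t+y_t-y_{t-1}}{w-y_t}\ge0\qquad\text{for all }w\in W.
\end{equation}
Let $B^{(t)}$ be the function \eqref{eq:B} for $y_t$ and $\bar p_t$. Abbreviate
\[
x=\|w_t-y_{t-1}\|,\qquad u=\|y_t-y_{t-1}\|,\qquad r=\|w_t-y_t\|.
\]
The identity $x^2=r^2+u^2+2\ip{w_t-y_t}{y_t-y_{t-1}}$ and \eqref{eq:prox} give $r^2\le x^2-u^2+2\eta_t\ip{\bar p_t}{w_t-y_t}$. Since the projection is non-expansive,
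\[
\|w_{t+1}-y_t\|^2\le x^2-u^2-2\eta_t\ip{g_t-\bar p_t}{w_t-y_t}+\eta_t^2\|g_t\|^2 .
\]
By Lemma~\ref{lem:sampler} and \eqref{eq:weak},
\[
\E[\ip{g_t-\bar p_t}{w_t-y_t}\mid\F_t]\ge R(w_t)-R(y_t)-\tfrac l2r^2-\ip{\bar p_t}{w_t-y_t}=B^{(t)}(w_t)-lr^2 .
\]
Put $\theta=2l\eta_t\in[0,1)$. Then $x^2-u^2+\theta r^2\le x^2/(1-\theta)$. This is clear for $\theta=0$, and otherwise it follows from $r^2\le(x+u)^2\le x^2/(1-\theta)+u^2/\theta$. With $d_t=\E\|w_t-y_{t-1}\|^2$, we obtain
\begin{equation}\label{eq:rec}
d_{t+1}+2\eta_t\,\E B^{(t)}(w_t)\le\frac{d_t}{1-2l\eta_t}+3L^2\eta\eta_t,\qquad d_1=0.
\end{equation}

\paragraph{Step 2: unwind the recursion.} Let $\Gamma_t=\prod_{k=t}^T(1-2l\eta_k)^{-1}$, so that $\Gamma_1\ge\dots\ge\Gamma_{T+1}=1$. Multiply \eqref{eq:rec} by $\Gamma_{t+1}$ and telescope. Since $B^{(t)}\ge0$, this gives
\[
\max_{t\le T}d_t\le3L^2\eta\Lambda,\qquad \sum_{t=1}^T\eta_t\,\E B^{(t)}(w_t)\le\tfrac32L^2\eta\Lambda .
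\]
Regard $w_t$ as the output after $t-1$ rounds, and let $G_t$ be the corresponding quantity $G$. We have $s_{t-1}\le\tau/\eta$ and $\Var(w_t)\le d_t$. By Lemma~\ref{lem:gap} and $\tau\le\Lambda$,
\[
\frac1\tau\sum_{t=1}^T\eta_t|G_t(S^+)|
\le\frac1n\Big[\Big(N+\frac\tau\eta\Big)\frac{3L^2\eta\Lambda}{2\tau}+L^2\sqrt{3\tau\Lambda}\Big]
\le\frac{L^2\Lambda}n\Big(\frac32+\sqrt3+\frac{3N\eta}{2\tau}\Big).
\]
Averaging over $S^+$ and applying Lemma~\ref{lem:ghost} proves \eqref{eq:weakgap}.

In case 1, $\Lambda=\tau=\eta T$, and we use $N\le2n$. In case 2, the identity $\Gamma_t-\Gamma_{t+1}=2l\eta_t\Gamma_t$ gives $\Lambda=(\Gamma_1-1)/(2l)$. Bernoulli's inequality gives $1-\frac q{N+t}\ge(1-\frac1{N+t})^q$, so $\Gamma_1\le(1+T/N)^q$. Finally, $T\ge N$ implies $\tau\ge c/2=N\eta/2$. The right side of \eqref{eq:weakgap} is thus at most $8L^2\Lambda/n\le4L^2(1+K)^q/(l\,n)$.

\paragraph{Step 3: optimization.} Now fix $S$ and consider the actual run. For $l=0$ and $v\in W$,
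\[
\E\|w_{t+1}-v\|^2\le\E\|w_t-v\|^2-\frac{2n\eta_t}N\,\E[R_S(w_t)-R_S(v)]+3L^2\eta\eta_t .
\]
Summing and using $N\le2n$ proves \eqref{eq:optc}.

For $l>0$ we follow \citet{davis2019}. Let $v_t$ attain the minimum in $M(w_t;S)$, so that $\nabla M(w_t;S)=2l(w_t-v_t)$. Using $v_t$ as a candidate in $M(w_{t+1};S)$ gives
\[
M(w_{t+1};S)\le M(w_t;S)-2l\eta_t\ip{g_t}{w_t-v_t}+l\eta_t^2\|g_t\|^2 .
\]
The function $R_S+l\|\cdot-w_t\|^2$ is $l$-strongly convex, so $R_S(w_t)-R_S(v_t)\ge\frac{3l}2\|w_t-v_t\|^2$. With \eqref{eq:weak} and $n/N\ge1/2$, this yields $\E[\ip{g_t}{w_t-v_t}\mid\F_t]\ge\frac l2\|w_t-v_t\|^2$. Hence
\[
\E M(w_{t+1};S)\le\E M(w_t;S)-\frac{\eta_t}4\,\E\|\nabla M(w_t;S)\|^2+3lL^2\eta\eta_t .
\]
Sum over $t$, and use $M(w_1;S)\le R_S(w_1)$ and $M\ge\inf_WR_S$, to get \eqref{eq:optw}. \qed

\subsection{Proof of Theorem \ref{thm:online}}

Fix $S$ and $v\in W$. In the actual run, Lemma~\ref{lem:sampler} and the regret bound give $\frac nN\sum_t\E[R_S(w_t)-R_S(v)]\le\Reg_T$. This proves the first claim.

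Now fix $S^+$ and consider the extended run. Let $\bar h_i=\frac1T\sum_th(w_t;z_i)$ and $\bar R=\frac1N\sum_i\bar h_i$. Lemma~\ref{lem:sampler} gives $\E\sum_t\ell_t(w_t)=T\,\E\bar R$. Comparing with a fixed $v$ therefore yields
\begin{equation}\label{eq:first}
\E\bar R\le R_{S^+}(v)+\Reg_T/T.
\end{equation}

We use the regret bound a second time, against the best model for the released examples. Condition on $\sigma=(\sigma_0,\dots,\sigma_n)$, and let $I=\{i:\sigma_i\le T\}$. Examples outside $I$ have total weight zero. For $i\in I$,
\[
\E\Big[\sum_tX_{t,i}\,\Big|\,\sigma\Big]=1+\frac{\sigma_i}N+\frac{T-\sigma_i}N=a_T .
\]
Consequently,
\[
\E\Big[\inf_{v'}\sum_t\ell_t(v')\,\Big|\,\sigma\Big]\le a_T\inf_{v'}\sum_{i\in I}h(v';z_i)\le a_T\,\E\Big[\sum_{i\in I}\bar h_i\,\Big|\,\sigma\Big].
\]
Now $\sum_{i\in I}\bar h_i=N\bar R-\sum_i\bar h_i\one_{U_i}$ and $\Prob(U_i)=1/a_T$. The regret bound gives
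\[
T\,\E\bar R-\Reg_T\le(N+T)\,\E\bar R-\sum_i\E[\bar h_i\mid U_i].
\]
Rearranging and using \eqref{eq:first},
\[
\frac1N\sum_i\E[\bar h_i\mid U_i]\le R_{S^+}(v)+\frac{\Reg_T}T+\frac{\Reg_T}N .
\]
Average over $S^+$. By Lemma~\ref{lem:ghost}, whose proof applies equally to the feedback $\ell_t$, the left side becomes $\E R_\D(\hat w)$. Taking the infimum over $v$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We first take $L=3$ and $\lambda=1$. The weights are arranged in matrices. Each subgradient contains a row of one matrix, and each unseen example penalizes a column. Accurate training must put weight on many rows, and $m$ late examples can correct only $m$ of the columns.

\paragraph{Step 1: the loss.} Write $[k]=\{1,\dots,k\}$. Let $J=2(m+1)$, let $\Z=[J]\times[n]$, and let $\D$ be uniform on $\Z$. Denote the first coordinate of $z$ by $j(z)$.

A \emph{block} is a pair $\beta=(\kappa,k)$ with $\kappa\subseteq\Z$ and $k\in\{0,\dots,T\}$. We call $\kappa$ its \emph{key} and $|\beta|=2^k$ its size. The weight space has an orthonormal basis consisting of a vector $e$, vectors $e_z$ for $z\in\Z$, and vectors $e_{\beta,u,j}$ for all blocks $\beta$, $u\in[|\beta|]$ and $j\in\{0,\dots,J\}$. Define \emph{rows} and \emph{columns} by
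\[
r_{\beta,u}=e_{\beta,u,0}+\frac1{\sqrt J}\sum_{j=1}^Je_{\beta,u,j},\qquad
c_{\beta,j}=\frac1{\sqrt{|\beta|}}\sum_{u=1}^{|\beta|}e_{\beta,u,j}\quad(j\in[J]).
\]
The rows are orthogonal and have norm $\sqrt2$. The columns are orthonormal. Within a block, $\ip{r_{\beta,u}}{c_{\beta,j}}=(J|\beta|)^{-1/2}$.

Let $P_z$ be the orthogonal projection onto the span of the columns $c_{\beta,j(z)}$, over all blocks $\beta$ whose key does not contain $z$. The loss is
\[
h(w;z)=\ip{e+e_z}{w}+\max\Big\{0,\ \max_{\beta,u}\ip{r_{\beta,u}}{w}\Big\}+\|P_zw\| .
\]
It is convex and positively homogeneous. Its subgradients have squared norm at most $2+(\sqrt2+1)^2<9$, so it is $3$-Lipschitz.

It follows that $h(w;z)=\max_{v\in C_z}\ip vw$, where $C_z=\partial h(0;z)$ lies in the ball of radius $3$. So $h$ is the adversarial loss of $g(w;(x,z))=\ip{w}{\Pi_{C_z}(x)}$ at the input $x=0$ with label $z$, under attacks of radius $3$ on the input.

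\paragraph{Step 2: the subgradients.} Give the query $(w,z)$ the key $\kappa=\{z':\ip{w}{e_{z'}}\ne0\}\cup\{z\}$. Order the rows with this key first by $k$ and then by $u$. Set
\[
\nabla h(w;z)=e+e_z+r+P_zw/\|P_zw\|,
\]
where the last term is zero if $P_zw=0$, and $r$ is chosen as follows.
\begin{itemize}
\item If some row has positive inner product with $w$, let $r$ be the first maximizer in a fixed order of all rows.
\item Otherwise let $r$ be the first row with key $\kappa$ that is orthogonal to $w$, or $r=0$ if there is none.
\end{itemize}
In each case this is a valid subgradient.

\paragraph{Step 3: the blocks that a run opens.} Call a row \emph{used} once it has been returned as $r$, and call a block \emph{open} once it contains a used row. Each $P_z$ maps every block into itself. By induction, every query point vanishes on the blocks that are not yet open.

Let $Y_t\subseteq\Z$ be the set of data points queried before round $t$. The method is retentive, so $\ip{w_t}{e_z}\ne0$ exactly when $z\in Y_t$. The query $(w_t,z)$ therefore has key $\kappa=Y_t\cup\{z\}$. Queries in one round with the same key return the same row. Hence at most $t+n$ rows are used in the first $t$ rounds.

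Consider a query $(w_t,z)$ with key $\kappa$. For $z'\in Y_t\subseteq\kappa$, the range of $P_{z'}$ is orthogonal to all blocks with key $\kappa$. So every row with key $\kappa$ that is unused before round $t$ is orthogonal to $w_t$. Such a row exists, because each key has $2^{T+1}-1>T+n$ rows. Thus every returned subgradient contains a row.

Only the second rule of Step 2 can open a block. By the previous paragraph, it opens $(\kappa,k)$ only if all $2^k-1$ rows in the earlier blocks with key $\kappa$ are already used. The open blocks with a given key therefore have total size at most twice the number of used rows with that key.

Call a block \emph{early} if it is opened by round $T_0$, and \emph{late} if it is opened afterwards. Since $n\le T_0\le T$,
\begin{equation}\label{eq:sizes}
\sum_{\beta\text{ early}}|\beta|\le4T_0,\qquad \sum_{\beta\text{ late}}|\beta|\le4T .
\end{equation}

\paragraph{Step 4: accurate training puts weight on late blocks.} Write $-\hat w$ as a linear combination of the returned subgradients. Let $x_{\beta,u}$ be the total coefficient of those with $r=r_{\beta,u}$, and let $x_\beta=\sum_ux_{\beta,u}$. Then
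\[
\ip{\hat w}{e}=-\sum_\beta x_\beta,\qquad \ip{\hat w}{e_{\beta,u,0}}=-x_{\beta,u}.
\]
The point $w_S=-e-\frac1n\sum_ie_{z_i}$ minimizes the sum of the linear and quadratic terms of $R_S^1$. The other terms are nonnegative and vanish at $w_S$. So $w_S$ minimizes $R_S^1$, and
\[
R_S^1(\hat w)-\min R_S^1\ge\frac12\|\hat w-w_S\|^2\ge\frac12\Big(1-\sum_\beta x_\beta\Big)^2+\frac12\sum_{\beta,u}x_{\beta,u}^2 .
\]
By assumption the left side is at most $1/(128T_0)$. Hence $\sum_\beta x_\beta\ge7/8$ and $\sum_{\beta,u}x_{\beta,u}^2\le1/(64T_0)$. By Cauchy--Schwarz and \eqref{eq:sizes}, $|\sum_{\beta\text{ early}}x_\beta|\le1/4$. Therefore
\begin{equation}\label{eq:late}
\sum_{\beta\text{ late}}x_\beta\ge\frac12 .
\end{equation}

\paragraph{Step 5: unseen examples penalize this weight.} At most $m$ data points $z'$ are first queried after round $T_0$. Call $z\in\Z$ \emph{uncorrected} if it does not occur in $S$ and $j(z)\ne j(z')$ for all these $z'$. Uncorrected points have probability at least $1-\frac1J-\frac mJ=\frac12$.

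Fix an uncorrected $z$ and a late block $\beta$. The key of $\beta$ consists of points of $S$, so $c_{\beta,j(z)}$ lies in the range of $P_z$. This column is orthogonal to the range of $P_{z'}$ for every queried point $z'$. Indeed, if $z'$ was queried by round $T_0$, then it belongs to the key of $\beta$; otherwise $j(z')\ne j(z)$. Only the rows contribute to the inner product with $\hat w$, so
\[
\ip{\hat w}{c_{\beta,j(z)}}=-\frac{x_\beta}{\sqrt{J|\beta|}} .
\]
By Cauchy--Schwarz, \eqref{eq:sizes} and \eqref{eq:late},
\[
\|P_z\hat w\|^2\ge\sum_{\beta\text{ late}}\frac{x_\beta^2}{J|\beta|}\ge\frac{1}{16JT}.
\]
As in Step 4, $R_\D^1$ is minimized at $-e-\E e_z$, where its non-smooth terms vanish. Thus
\[
R_\D^1(\hat w)-\min R_\D^1\ge\E_{z\sim\D}\|P_z\hat w\|\ge\frac1{8\sqrt{JT}}\ge\frac1{12\sqrt{(m+1)T}} .
\]

For general $L$ and $\lambda$, use the loss $\frac L3h$ and substitute $w=\frac L{3\lambda}v$. Both regularized risks are multiplied by $L^2/(9\lambda)$. The choices in Step 2 are invariant under positive scaling of $w$, so retentive runs correspond to retentive runs. This gives the constants $9\cdot128=1152$ and $9\cdot12=108$. \qed

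\end{document}
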